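# Almost Every Point Set of Positive Density on a Loop Is Determined by Its Distance Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The beltway problem asks for the positions of $N$ points on a loop, given their unassigned pairwise distances. We study its uniqueness when the loop has $M$ cells and the occupied cells are chosen at random. Suppose that the density $N/M$ is bounded away from 0 and 1. We prove that, with probability tending to one as $M\to\infty$, the distances determine the points up to rotation and reflection, and up to complementation when $N=M/2$. The determination is stable: the squared mismatch of the distance histograms grows at least linearly with the number of misplaced points. The result includes density one half, where it proves Elser's uniqueness conjecture for noisy bit retrieval. The proof is information-theoretic. It gives neither explicit constants nor an efficient algorithm.

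## I. Introduction

Let $U$ be a set of $N$ cells on the discretized loop $\mathbb Z_M$. Its unassigned clockwise distances are recorded by the histogram
$$r_U(d)=\#\{(u,u')\in U^2:\ u'-u=d\},$$
and $r_U/N^2$ is its distance distribution. Recovering $U$ from $r_U$ is the beltway problem [1], [2]. Its counterpart on a line is the turnpike problem.

Some ambiguity is unavoidable. Rotations and reflections preserve $r_U$. The complement satisfies $r_{U^c}=r_U+M-2N$, so it has the same histogram when $N=M/2$. We ask whether a typical set has any other ambiguity. The question arises in three settings.

*a) Distance distribution matching.* Huang and Dokmanić [1] reconstruct $U$ by fitting $r_U$ in least squares. They note that little is known about uniqueness on a loop, and they assume it. Their experiments reach density about one half, where every distance is repeated many times.

*b) Crystallography.* The Fourier transform of $r_U$ is the diffraction pattern of a periodic arrangement of equal atoms. The study of distinct arrangements with a common pattern, called homometric sets, goes back to Patterson [3].

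*c) Bit retrieval.* Elser [5] considers recovering a uniformly random $\pm1$ sequence from its periodic autocorrelation. He conjectures that the solution is unique up to symmetry with high probability, even when every nonzero lag carries a random error $\pm2$.

### A. Related Work

On a line, homometric sets come from factorizations of a polynomial [4]. Uniqueness for random sets therefore follows from irreducibility of random 0/1 polynomials; see Breuillard and Varjú [12] for a proof of the latter under the Riemann hypothesis for Dedekind zeta functions. On a loop the polynomial is only defined modulo $X^M-1$, and this route is not available.

Algorithms for the loop are studied in [1], [2], [5], [6]. The experiments in [5], [6] indicate a running time exponential in $N^2/M$. Our concern is whether the solution these algorithms seek is the right one.

### B. Uniqueness

Generic configurations in Euclidean space are determined by their distances [8]. The discrete analogue of genericity is that no distance is repeated, as assumed for example in the beltway arguments of [9]. This forces $N=O(\sqrt M)$. Other work treats signals that are sparse in a generic basis [10], or stability for sparse real signals [11].

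For binary signals, Bendory and Edidin [7] observe that nontrivial ambiguities appear to be rare. The closest result at density one half is Elser's Theorem 1.1 in [5], which excludes competitors that differ from the truth in one sign. We know of no earlier theorem that excludes all competitors of a uniformly random binary sequence on a loop.

### C. Our Approach and Paper Outline

Nearby competitors are excluded by a union bound. For distant competitors we use entropy, in three steps.

First, an approximate histogram leaves little entropy in the configuration. Second, we run a Markov chain that alternately changes a few cells and jumps to a competitor. Its histogram moves slowly, so it can produce little entropy. This forces the competitor to depend only weakly on which cells were changed. Third, such weak dependence is possible only if the competitor is close to a symmetric copy of the truth.

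Several devices are borrowed. The first step uses holographic inversion [13]. The second adapts successive decoding of superposed codewords [14] and the entropy increments of random walks [15]. The third uses a form of the Friedgut–Kalai–Naor theorem [16]. The local analysis uses Maurey's sampling method [20].

Section II states the results and Section III gives the analysis. Section IV concludes. The proofs of the auxiliary results are in the Appendices.

## II. The Noisy Beltway Problem

We allow any abelian group $G$ of order $M$ in which $2t=0$ has at most $\sqrt M$ solutions. For large $M$ this includes every loop $\mathbb Z_M$ and every two- or three-dimensional periodic grid.

**Problem 1 (Noisy Beltway).** Recover a random set $U\subset G$ from $r_U+n$, where $n\in\mathbb R^G$ is noise.

Let $\mathcal D$ be the group of the $2M$ maps $t\mapsto s\pm t$. We measure errors by
$$\Delta(U,V)=\min_{g\in\mathcal D}\min\{|V\triangle gU|,\ |V\triangle gU^c|\}.$$
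We write $\|\cdot\|$ for the Euclidean norm, and $\|h\|_*=\min_\lambda\|h-\lambda\mathbf 1\|\le\|h\|$.

**Theorem 1.** *Fix $p_0\in(0,1/2]$. There are $c>0$ and $M_0$, depending only on $p_0$, such that the following holds for $M\ge M_0$, every $G$ as above, and every $p\in[p_0,1-p_0]$. Let $U$ contain each cell independently with probability $p$, or let $U$ be uniform among the sets of size $N=pM$. With probability at least $1-\exp(-c\sqrt M/\log M)$,*
$$\|r_V-r_U\|_*^2\ \ge\ c\,M\,\Delta(U,V)\qquad\text{for every }V\subset G.\tag{1}$$

The factor $M$ cannot be improved, since moving one point changes the histogram by $O(M)$ in squared norm.

**Noiseless case.** If $r_V=r_U$, then (1) makes $V$ a rotation or reflection of $U$ or of $U^c$. The second possibility requires $N=M/2$.

The same conclusion holds for the relaxed program (DDM-B) of [1]. As argued there for the line, an exact fit $z\in[0,1]^M$ has $\sum z_i^2=\sum z_i$ and is therefore binary.

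**Noisy case.** Let $\widehat U$ be any minimizer of $\|r_V-(r_U+n)\|$ among the sets of size $|U|$.

**Corollary 1.** *Suppose that $U$ satisfies (1).*

1. *For every $n$, we have $\Delta(U,\widehat U)\le4\|n\|^2/(cM)$.*
2. *Suppose that, given $U$, $\mathbb Ee^{\langle h,n\rangle}\le e^{\sigma^2\|h\|^2/2}$ for all $h$, where $\sigma^2\le cM/(32\log M)$. Then, with probability at least $1-2/M$, every minimizer has $\Delta(U,\widehat U)=0$.*

*Proof.* Put $h=r_V-r_U$. The set $V$ fits at least as well as $U$ only if $\|h\|^2\le2\langle h,n\rangle$. This gives the first claim. If $\Delta(U,V)=k\ge1$, that inequality has probability at most $\exp(-cMk/8\sigma^2)\le M^{-4k}$. There are at most $M^{3k}$ such sets. ∎

The autocorrelation of a $\pm1$ sequence is $4r_U$ plus a constant, so this proof also applies to least squares over all $\pm1$ sequences. Elser's noise consists of independent errors $\pm2$, shared by the lags $d$ and $-d$. It has $\sigma^2\le8$, and every sequence compatible with the data fits exactly as well as the true one. Hence, with probability tending to one, all compatible sequences are symmetric copies of the truth. This is the conjecture of [5, Section 1].

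The turnpike problem follows as a by-product. We claim no priority for this case.

**Corollary 2.** *Fix $p\in(0,1)$, and let $U$ contain each of $0,\dots,\ell-1$ independently with probability $p$. With probability tending to one as $\ell\to\infty$, every set of integers with the same distance multiset is a translate of $U$ or $-U$.*

*Proof.* Let $j=\lceil\ell^{1/3}\rceil$ and $M=\ell+j$. In $\mathbb Z_M$, the set $U$ follows the independent model conditioned on an event of probability $(1-p)^j$. So (1) still holds with high probability. Also with high probability, the first $\ell$ cells contain no run of $j$ equal symbols.

Translate a competitor $V$ into $\{0,\dots,\ell-1\}$. It has $j$ consecutive empty cells and $U^c$ does not, so $V=gU$ for some $g\in\mathcal D$. The map $g$ matches the unique long gaps of the two sets. It is therefore a congruence on the line. ∎

## III. Analysis of Uniqueness

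Below, $c$ and $C$ are positive constants that depend only on $p_0$. Entropy $H$ and mutual information $I$ are in nats.

### A. Notation and Tools

Put $\omega=(p(1-p))^{-1/2}\ge2$ and encode $U$ by $x=\omega(\mathbf 1_U-p)$. Let $\mathcal X$ be the set of these vectors, and let $\pi$ be the independent model. Under $\pi$ the coordinates have mean 0 and variance 1. We write $\hat x$ for the unitary Fourier transform and $\mathbf 1_i$ for a coordinate vector. Define
$$a(x)(d)=\frac1{\sqrt M}\sum_ix_ix_{i+d},\qquad (J_yu)(d)=\frac1{\sqrt M}\sum_iu_i(y_{i+d}+y_{i-d}).$$
Their Fourier transforms are $|\hat x|^2$ and $2\operatorname{Re}(\overline{\hat y}\hat u)$. The vector $a(x)$ equals $\omega^2r_U/\sqrt M$ plus a constant, and
$$a(y+u)=a(y)+J_yu+a(u).\tag{2}$$

A *copy* of $y$ is a vector $y\circ g$ with $g\in\mathcal D$. The *overlap* of $\psi$ and $y$ is
$$\operatorname{ov}(\psi,y)=\max_{g\in\mathcal D}|\langle\psi,y\circ g\rangle|/M.$$
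Directly from the definitions,
$$\|J_y\|\le2\|\hat y\|_\infty,\qquad \|J_y\mathbf 1_i\|\le\frac{2\|y\|}{\sqrt M},\qquad |\langle J_\psi\mathbf 1_i,J_y\mathbf 1_j\rangle|\le4\operatorname{ov}(\psi,y),\tag{3}$$
$$\langle J_\psi\mathbf 1_i,J_y\mathbf 1_i\rangle=\tfrac2M\langle\psi,y\rangle+\tfrac2M(\psi*y)(2i).\tag{4}$$
By Parseval's identity, the last term has mean square over $i$ at most $4\|\hat y\|_\infty^2\|\psi\|^2M^{-3/2}$.

A *$\delta$-resampling* of $x$ selects each cell independently with probability $\delta$ and redraws its value, giving $x+e$. Its *record* $\Xi$ lists the selected cells in uniformly random order, together with their new values. For $x\sim\pi$ and $\delta M\ge1$, expanding moments gives
$$\mathbb E|\hat x_f|^6\le C,\qquad \mathbb E|\hat e_f|^4\le C\delta^2,\qquad \mathbb E\|a(x+e)-a(x)\|^2\le C\delta M.\tag{5}$$

We use the following standard facts.

- **(T1)** If $Z$ is an independent standard Gaussian vector, then $I(X;X+\sigma Z\mid W)\le\mathbb E\|X-F(W)\|^2/(2\sigma^2)$ for any function $F$.
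- **(T2)** For any event $E$, $\mathrm{KL}(\mu\|\nu)\ge\mu(E)\log(1/\nu(E))-\log2$.
- **(T3)** (Marton; see [17].) A law $\nu$ on $\mathcal X$ can be coupled to $\pi$ with expected Hamming distance at most $(M\,\mathrm{KL}(\nu\|\pi)/2)^{1/2}$.
- **(T4)** (Talagrand; see [17].) A convex $L$-Lipschitz function of $x\sim\pi$ deviates from its mean by $t$ with probability at most $Ce^{-ct^2/L^2}$.
- **(T5)** (Freedman [18].) A martingale with increments bounded by $b$ and predictable variance at most $v$ deviates by $t$ with probability at most $2\exp(-t^2/(2v+2bt))$.
- **(T6)** (Hypercontractivity; see [19].) Under $\pi$, polynomials $F$ of degree at most two satisfy $\|F\|_{L^2}\le C\|F\|_{L^1}$.

### B. Nearby Configurations

**Lemma 1.** *There is $\eta=\eta(p_0)>0$ such that, for large $M$, the following holds with $\pi$-probability at least $1-\exp(-c\sqrt M/\log M)$. Every $z\in\mathcal X$ that differs from $x$ in $k\le\eta M$ cells satisfies $\|a(z)-a(x)\|_*^2\ge ck$.*

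The proof is in Appendix A.

### C. Distant Configurations

We first show that an approximate histogram carries almost all the entropy (Appendix B).

**Lemma 2.** *For every $\varepsilon>0$ there is $D>0$ such that the following holds for large $M$. If $x\sim\pi$ and $\mathbb E\|a(x)-F(W)\|^2\le DM$ for a random variable $W$ and a function $F$, then $H(x\mid W)\le\varepsilon M$.*

Lemma 2 still permits many competitors. To remove them we study *matching kernels*. These are sequences, with $M\to\infty$, of Markov kernels $P$ on $\mathcal X$ that preserve $\pi$ and satisfy
$$\mathbb E\|a(w)-a(y)\|^2=o(M)\qquad\text{for }w\sim\pi,\ y\sim P(w,\cdot).$$

The record of a resampling has entropy at least $\delta M\log(1/\delta)$. The next lemma (Appendix C) says that the competitor of the resampled configuration can be located approximately while learning only $O(\delta M)$ of it.

**Lemma 3.** *Let $P$ be a matching kernel and $\varepsilon\in(0,1)$. There is a constant $L_0$ such that the following holds for every sufficiently small fixed $\delta$ and all large $M$. Let $x\sim\pi$, let $w$ be a $\delta$-resampling of $x$ with record $\Xi$, and let $y\sim P(w,\cdot)$. Then there is a jointly distributed vector $v$ with*
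$$\mathbb P(\|v-y\|^2>\varepsilon M)\le\varepsilon,\qquad I(\Xi;v\mid x)\le L_0\delta M.$$

We also need to know that a combination of several copies cannot be close to two-valued.

**Lemma 4.** *Fix $m$. With probability $1-o(1)$, the following holds for $y\sim\pi$, uniformly over all choices of at most $m$ distinct maps in $\mathcal D$. The corresponding copies of $y$ have Gram matrix $M(\mathrm{Id}+o(1))$. If $w\in\mathcal X$ is within $t\sqrt M$ of their span, then $\operatorname{ov}(w,y)\ge1-Ct-o(1)$, where $C$ does not depend on $m$.*

These lemmas give the central rigidity statement. It is proved, together with Lemma 4, in Appendix D.

**Theorem 2.** *If $P$ is a matching kernel, $w\sim\pi$ and $y\sim P(w,\cdot)$, then $\operatorname{ov}(w,y)\to1$ in probability.*

### D. Proof of Theorem 1

The event $|U|=pM$ has probability at least $1/(M+1)$, so it suffices to treat $\pi$. If $\Delta(U,V)\le\eta M$, we apply a symmetry to $V$ and use Lemma 1.

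It remains to find $c>0$ such that, outside an event of probability $e^{-cM}$, every $z$ with $\Delta(x,z)>\eta M$ has $\|a(z)-a(x)\|_*^2\ge cM$. Suppose that there is no such $c$. Along a sequence $M\to\infty$ we then have sets $\mathcal B$ with $\pi(\mathcal B)\ge e^{-o(M)}$, and competitors $z(x)$ for $x\in\mathcal B$, such that uniformly
$$\Delta(x,z(x))>\eta M,\qquad\|a(z(x))-a(x)\|_*^2=o(M).$$

Draw $x^*$ from $\pi(\cdot\mid\mathcal B)$ and put $z^*=z(x^*)$. By (T3), couple $x^*$ to $w\sim\pi$ at expected Hamming distance $o(M)$.

If $z^*$ has density $q$, then $\sum_{f\ne0}|\hat z^*_f|^2=\omega^2Mq(1-q)$. Hence $q(1-q)=p(1-p)+o(1)$ in probability. Complementing $z^*$ when necessary, we may assume that $q=p+o(1)$. Since $(s-t)^2\le|s^2-t^2|$ for $s,t\ge0$, we obtain
$$\mathbb E\big\||\hat w|-|\hat z^*|\big\|^2=o(M).\tag{6}$$

Clip $|\hat z^*|$ at a slowly growing level and square it. By (5) and (6), the result predicts $|\hat w|^2$ with total mean squared error $o(M)$. Lemma 2 gives $H(w\mid z^*)=o(M)$, so $H(z^*)\ge H(w)-o(M)$. Since $q=p+o(1)$, the law of $z^*$ has divergence $o(M)$ from $\pi$.

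Use (T3) again to couple $z^*$ to $y\sim\pi$. Then (6) holds with $y$ in place of $z^*$, and (5) gives $\mathbb E\|a(w)-a(y)\|^2=o(M)$. So the law of $y$ given $w$ is a matching kernel.

By Theorem 2, with high probability $\|y-w\circ g\|^2=o(M)$ or $\|y+w\circ g\|^2=o(M)$ for some $g$. In the first case the two configurations differ in $o(M)$ cells. In the second they agree in $o(M)$ cells, since each agreement contributes at least $4p_0^2\omega^2$. Either way $\Delta(x^*,z^*)=o(M)$ in probability, a contradiction. ∎

## IV. Conclusion

At every density bounded away from 0 and 1, a random configuration on a large discretized loop is stably determined by its distance distribution. This justifies the uniqueness assumption of [1] in that model. Heavy repetition of distances may make the solution hard to find, but for typical configurations it creates no false solutions.

We have not made the constant in (1) explicit, and we do not treat densities that tend to zero. Efficient recovery at density one half remains open.

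## Appendix A: Proof of Lemma 1

Let $u=z-x\in\{0,\pm\omega\}^G$ have support $A$, with $|A|=k$. Put $k_0=\sqrt M/\log M$. Let $R=M/k$ if $k\le k_0$, and $R=\sqrt{kM}$ otherwise.

Call a frequency *light* if $|\hat u_f|^2\le\|u\|^2/R$. Call $u$ *spread* if the light frequencies carry energy at least $\theta\|u\|^2$, where $\theta=p_0/100$. If $k\le k_0$, every frequency is light.

**Step 1) Spread differences are detected.** Fix a spread $u$. The midpoint $\bar x=(x+z)/2$ equals $x$ off $A$ and a fixed constant on $A$, and $a(z)-a(x)=J_u\bar x$.

Let $L$ be $J_u$ followed by projection onto the light frequencies with $2f\ne0$. Then $\|L\|^2\le4\|u\|^2/R$. Each retained frequency contributes $2|\hat u_f|^2$ to the squared Frobenius norm of $L$. The light frequencies with $2f=0$ carry energy at most $\sqrt M\|u\|^2/R=o(\|u\|^2)$.

By (3), the columns in $A$ contribute at most $4\eta\|u\|^2$ to the squared Frobenius norm. For small $\eta$ it follows that $\mathbb E\|L\bar x\|^2\ge\theta\|u\|^2$. Then (T4) gives
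$$\mathbb P(\|L\bar x\|^2\le\theta\|u\|^2/4)\le Ce^{-cR}.$$
There are at most $(2eM/k)^k$ choices of $u$. This is at most $e^{cR/2}$ for small $\eta$ and large $M$, so a union bound applies.

**Step 2) All differences that can occur are spread.** Suppose that $k>k_0$ and $u$ is not spread. Then a set of at most $R$ frequencies carries energy at least $(1-\theta)\|u\|^2$.

Put $t=k/M$ and $q=t^{1/8}$. Keep each entry of $u$ with probability $q$ and divide by $q$, obtaining $u'$. As $qk\ge1$, we have $\mathbb E|\hat u'_f-\hat u_f|^4\le C(t/q)^2$. So some outcome has at most $3qk$ nonzero entries and satisfies
$$\sum_f|\hat u'_f-\hat u_f|^4\le CM(t/q)^2.$$
By Cauchy–Schwarz, $u'-u$ has norm at most $\nu=C\sqrt k\,t^{1/16}$ on any $\lceil R\rceil$ frequencies.

Let $\Pi$ project onto the $\lceil R\rceil$ largest Fourier coefficients of $u'$. Then $\|\Pi u\|\ge\sqrt{1-\theta}\,\|u\|-2\nu$. For small $\eta$ this gives $\|u-\Pi u'\|\le2\sqrt\theta\,\|u\|$. Round the real part of $\Pi u'$ to a vector $u''\in\{0,\pm\omega\}^G$. It differs from $u$ in at most $16\theta k$ cells.

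If $x+u\in\mathcal X$, then $u_ix_i\le-p_0\omega^2$ on $A$. Hence
$$\langle u'',x\rangle\le-(p_0-32\theta)\omega^2k\le-p_0\omega^2k/2.$$
For a fixed $u''$ with at most $2k$ nonzero entries, this has probability at most $e^{-ck}$ by Hoeffding's inequality. Given $k$, the vector $u''$ is determined by $u'$, which has $\exp(O(kt^{1/8}\log(1/t)))$ possible values. Taking $\eta$ small and summing over $k>k_0$ completes the proof. ∎

## Appendix B: Proof of Lemma 2

It suffices to show that every sequence of examples with $M\to\infty$ and $D\to0$ has a subsequence on which $H(x\mid W)=o(M)$.

**Step 1) Additional precision carries little information.** Let $Y_s(x)$ consist of $s$ observations of $a(x)$ in independent standard Gaussian noise. Pass to a subsequence on which $p$ converges and $I(x;Y_s(x))/M\to\Psi(s)$ for every integer $s$. The function $\Psi$ is nondecreasing and at most $\log2$. Given $\varepsilon>0$, choose $s_1$ with $\Psi(\infty)-\Psi(s_1)\le\varepsilon$.

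Put $x^0=x$. Let $x^1=x+e^1$ and $x^2=x+e^2$ be $\delta$-resamplings made with fresh independent randomness. Each $x^l$ has law $\pi$. By (5), $F(W)$ predicts $a(x^l)$ with mean squared error at most $C\delta M$.

Apply (T1) to the first $s_1$ observations. For the remaining observations, conditioning on $W$ can only reduce the information, because the noise is independent. So for each fixed $s>s_1$,
$$I(x^l;Y_s(x^l)\mid W)\le(Cs_1\delta+\varepsilon+o(1))M.\tag{7}$$

**Step 2) Three histograms determine $x$.** Let $\mathbf Y$ collect the three $Y_s(x^l)$. For $l=1,2$,
$$2\operatorname{Re}\big(\overline{\hat e^l_f}\,\hat x_f\big)=|\hat x^l_f|^2-|\hat x_f|^2-|\hat e^l_f|^2.$$
Given $\mathbf Y,e^1,e^2$, these are two real linear equations for $\hat x_f$. Their right sides are known up to errors of variance $O(1/s)$.

By the central limit theorem, uniformly over $2f\ne0$, the pair $(\hat e^1_f,\hat e^2_f)$ tends to a circular complex Gaussian pair with variances $2\delta$ and covariance $\delta^2$. The limiting system is almost surely invertible. Its solution therefore recovers $\hat x_f$ in probability, as $M\to\infty$ and then $s\to\infty$.

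Clip the solutions at a level growing slowly with $s$, and estimate the coefficients with $2f=0$ by zero. By (5), the mean squared error per cell tends to zero. Rounding and applying Fano's inequality in each cell gives $H(x\mid\mathbf Y,e^1,e^2)\le\varepsilon M$ for large $s$ and $M$.

**Step 3) Adding the costs.** The three channels are conditionally independent, so
$$H(x\mid W)\le H(e^1,e^2)+\sum_{l=0}^2I(x^l;Y_s(x^l)\mid W)+H(x\mid\mathbf Y,e^1,e^2).$$
By (7), this is at most $(C\delta\log(1/\delta)+Cs_1\delta+4\varepsilon+o(1))M$. Let $\delta\to0$ and then $\varepsilon\to0$. ∎

## Appendix C: Proof of Lemma 3

Put $\alpha=\varepsilon/16$. We will choose $B$ large and then $\rho$ small, both independently of $\delta$. Let $\kappa=e^{-1/\rho}$, assume $\delta\le\kappa$, and put $T=\lfloor\rho/\delta\rfloor$. Let $\tilde y$ denote $y$ with its Fourier coefficients of modulus above $B$ deleted. By (5), $\mathbb E\|y-\tilde y\|^2\le CM/B^4$.

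Consider the stationary chain with $y_0\sim\pi$ in which $y_{t-1}+e_t$ is a $\delta$-resampling of $y_{t-1}$ and $y_t\sim P(y_{t-1}+e_t,\cdot)$. Let $\mathcal F_t$ be its history through $y_t$, and put $\zeta_t=e_t+\delta y_{t-1}$. Given $\mathcal F_{t-1}$, the coordinates of $\zeta_t$ are independent and centered. They are bounded by $2\omega$ and have variance at most $C\delta$.

**Step 1) The chain produces little information.** By (2), (5) and the matching property,
$$a(y_T)-a(y_0)=\sum_{t=1}^TJ_{y_{t-1}}\zeta_t+E,\qquad\mathbb E\|E\|^2\le(C\rho^2+o(1))M.$$
Indeed, each step adds to $E$ the term $a(e_t)-2\delta a(y_{t-1})$, of root mean square norm at most $C\delta\sqrt M$, and the error of one application of $P$.

The sum is a martingale, so (3) bounds its mean square by $C\rho M$. Lemma 2 then gives $H(y_T\mid y_0)\le\varepsilon_1(\rho)M$, where $\varepsilon_1(\rho)\to0$ as $\rho\to0$.

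With $Z$ an independent standard Gaussian vector, define
$$Y=\sum_{t=1}^TJ_{\tilde y_{t-1}}\zeta_t+\sqrt\rho\,Z.$$
The truncation changes the martingale by at most $C\rho M/B^4$ in mean square. Conditioning on $y_T$ and using (T1), we get
$$I(\mathcal F_T;Y\mid y_0)\le(\varepsilon_1(\rho)+C\rho+CB^{-4}+o(1))M.\tag{8}$$

**Step 2) A direction that the chain forgets produces much information.** Let $Q_y$ be the law of the chain started at $y$, after a number of steps uniform in $\{1,\dots,T\}$. Call $y$ *fresh* if some $\psi$ satisfies
$$\|\psi\|^2\le\omega^2M,\qquad\langle\psi,\tilde y\rangle\ge\alpha M,\qquad Q_y\{z:\operatorname{ov}(\psi,\tilde z)>\rho\}\le\kappa.$$

Condition on $\mathcal F_{t-1}$, and suppose that $y_{t-1}$ is fresh with witness $\psi$. For a cell $i$, put $\varphi=J_\psi\mathbf 1_i$ and $k_s=J_{\tilde y_{s-1}}^{\mathsf T}\varphi$. From $Y$ and the history we can compute
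$$S=\sum_{s=t}^T\langle k_s,\zeta_s\rangle+\sqrt\rho\,\langle\varphi,Z\rangle.$$
By (3), $\|\varphi\|\le C$, $\|k_s\|\le CB$ and $\|k_s\|_\infty\le4\operatorname{ov}(\psi,\tilde y_{s-1})$. By (4), $k_t(i)\ge\alpha$ for at least half of the cells. Fix such a cell.

The event $e_t(i)\ne0$ has probability at least $p_0\delta$. On it, $|k_t(i)\zeta_t(i)|\ge\alpha$, while the rest of $S$ has conditional mean zero and variance at most $CB^2\rho$. So for small $\rho$,
$$\mathbb P(|S|\ge\alpha/2\mid e_t(i)\ne0)\ge1/2.\tag{9}$$

Without conditioning on $e_t(i)$, split $S$ into four parts.

- The term $s=t$ has variance at most $CB^2\delta$.
- The terms $s>t$ with $\operatorname{ov}(\psi,\tilde y_{s-1})>\rho$ are selected predictably, and their expected number is at most $T\kappa$. Their sum has variance at most $CB^2\rho\kappa$.
- The other terms with $s>t$, exposed cell by cell, form a martingale with increments at most $C\rho$ and predictable variance at most $CB^2\rho$.
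- The Gaussian term has variance at most $C\rho$.

Apply Chebyshev's inequality to the first two parts, (T5) to the third, and the Gaussian tail bound to the fourth. Since $\delta\le\kappa=e^{-1/\rho}$, for small $\rho$ we get
$$\mathbb P(|S|\ge\alpha/2)\le\exp\big(-c\alpha^2/(B^2\rho)\big).\tag{10}$$

By (9), (10) and (T2), the information between $\zeta_t(i)$ and $Y$, given this history, is at least $c\delta\alpha^2/(B^2\rho)$. The information about independent coordinates is at least the sum of their individual informations. The chain rule over $t$ therefore gives
$$I(\mathcal F_T;Y\mid y_0)\ge c\,\alpha^2B^{-2}\,\pi(\text{fresh})\,M.$$

Compare this with (8). Choosing $B$ large and then $\rho$ small makes $\pi(\text{fresh})\le\varepsilon/3$. We also take $B$ large enough that $\|y-\tilde y\|^2\le\varepsilon M/4$ with probability at least $1-\varepsilon/3$.

**Step 3) Future states locate $y$.** Identify $x,y$ of the lemma with $y_0,y_1$. Given $y$, draw independent samples $z^1,\dots,z^L$ from $Q_y$.

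Maintain a subspace, initially zero, and let $\psi$ be the component of $\tilde y$ orthogonal to it. Read the samples in order. Whenever a copy of $\tilde z^l$ has inner product of modulus above $\rho M$ with $\psi$, add one such copy to the subspace. Each addition lowers $\|\psi\|^2$ by at least $\rho^2M/\omega^2$. So there are at most $\omega^4/\rho^2$ additions.

Suppose that $y$ is not fresh. As long as $\langle\psi,\tilde y\rangle=\|\psi\|^2\ge\alpha M$, each sample causes an addition with probability greater than $\kappa$. Hence, for a constant $L$ independent of $\delta$, we end with $\|\psi\|^2<\alpha M$ with probability at least $1-\varepsilon/3$.

Given the samples, there are $M^{O(1)}$ possible subspaces, each of bounded dimension. Take a $\sqrt{\alpha M}$-net of the ball of radius $\omega\sqrt M$ in each of them. Let $v$ be the net point closest to $y$. Then $\|v-y\|^2\le\varepsilon M$ with probability at least $1-\varepsilon$, and $H(v\mid z^1,\dots,z^L)=O(\log M)$.

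**Step 4) Future states reveal little about one step.** Put $H_s=H(y_s\mid y_0)\le M\log2$. Stationarity and the Markov property give $I(y_1;y_{s+1}\mid y_0)=H_{s+1}-H_s$. Averaging over $s\le T$, the sum telescopes, so $I(y;z^1\mid x)\le M/T$. By data processing and conditional independence,
$$I(\Xi;v\mid x)\le LM/T+O(\log M)\le(3L/\rho)\,\delta M.$$
Take $L_0=3L/\rho$. ∎

## Appendix D: Proofs for Rigidity

### A. Proof of Lemma 4

Two distinct maps in $\mathcal D$ agree on at most $\sqrt M$ cells. We apply the bounded differences inequality and a union bound over the choices of maps. With high probability, the empirical law of $(y(g_1i),\dots,y(g_mi))$ over $i\in G$ is then uniformly within $o(1)$ of the law of independent coordinates $\xi_1,\dots,\xi_m$. This gives the claim about Gram matrices.

We may assume $t\le1$. Suppose that $\|w-\sum_l\lambda_l\,y\circ g_l\|\le t\sqrt M$, which implies $\|\lambda\|\le C$. Put
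$$F=\sum_l\lambda_l\xi_l,\qquad Q=(F+p\omega)(F-(1-p)\omega).$$
The entries of $w$ are roots of this quadratic, so $\mathbb E|Q|\le Ct+o(1)$. By (T6), $\|Q\|_{L^2}\le Ct+o(1)$.

In the orthonormal basis of multilinear monomials, $Q$ has constant coefficient $\|\lambda\|^2-1$. Its coefficient on $\xi_l\xi_{l'}$ is $2\lambda_l\lambda_{l'}$. Therefore both $\|\lambda\|^2-1$ and $\|\lambda\|^4-\sum_l\lambda_l^4$ are $O(t)+o(1)$. It follows that some $|\lambda_l|\ge1-Ct-o(1)$. Finally, $\langle w,y\circ g_l\rangle/M=\lambda_l+O(t)+o(1)$. ∎

### B. Proof of Theorem 2

The upper bound $\operatorname{ov}(w,y)\le1+o(1)$ holds with high probability by Cauchy–Schwarz. Fix $\alpha\in(0,1)$ and $\varepsilon\in(0,\eta)$. We show that
$$\mathbb P(\operatorname{ov}(w,y)\le1-\alpha)\le3\varepsilon+o(1).$$
Take $x$, $w=x+e$, $y$ and $v$ from Lemma 3. We choose constants in the order $K,\gamma,B,\beta,\delta$.

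**Step 1) A sparse description of $y$.** Let $K=C/\varepsilon$. By (5), Markov's inequality and the law of large numbers, the following event $\mathcal T$ has probability at least $1-2\varepsilon-o(1)$.

- The vector $y$ satisfies Lemma 1, and Lemma 4 for the constant $m$ of Step 2.
- $\|v-y\|^2\le\varepsilon M$, $\|a(y)-a(x)\|^2\le K\delta M$ and $\|a(y)-a(w)\|^2\le\delta^2M$.
- $\|\hat x\|_4^4\le KM$, $\|\hat y\|_4^4\le KM$ and $\|\hat e\|_4^4\le K\delta^2M$.
- At most $2\delta M$ cells are selected, and $\|e\|^2\ge3\delta M/2$.

As a function of $(x,v)$, choose $z\in\mathcal X$ with
$$\|z-v\|^2\le\varepsilon M,\qquad\|a(z)-a(x)\|^2\le K\delta M,$$
if there is one. On $\mathcal T$ there is, and it differs from $y$ in at most $\eta M$ cells. By Lemma 1, $e'=y-z$ has at most $K_1\delta M$ nonzero entries, where $K_1=CK$.

**Step 2) A test vector.** Let $\Sigma$ be the set of frequencies at which $|\hat x_f|\le B$ and $|\hat z_f|\le B$. Write $x_\Sigma,z_\Sigma$ for the projections onto $\Sigma$.

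Project $x_\Sigma$ greedily on copies of $z_\Sigma$, as in Appendix C, until the residual $\psi$ has $\operatorname{ov}(\psi,z_\Sigma)\le\gamma$. This uses at most $m=\lceil\omega^4/\gamma^2\rceil$ copies. The vector $\psi$ is a function of $(x,v)$. Its spectrum lies in $\Sigma$, and $\langle\psi,x\rangle=\|\psi\|^2$.

At most $2\omega^2M/B^2$ frequencies lie outside $\Sigma$. On $\mathcal T$, the fourth moment bounds therefore give
$$\|x_\Sigma-w\|+\|z_\Sigma-y\|\le C\big(K^{1/4}B^{-1/2}+\sqrt{K_1\delta}\big)\sqrt M.$$
Take $B$ large and $\delta$ small in terms of $K,m,\alpha$. The chosen copies of $z_\Sigma$ are then nearly orthogonal, and their coefficient vector has norm at most $2\omega$. If $\operatorname{ov}(w,y)\le1-\alpha$, Lemma 4 gives
$$\|\psi\|^2\ge bM,\qquad\|\hat\psi\|_\infty\le B(1+2\omega\sqrt m),\tag{11}$$
where $b=c\alpha^2$ does not depend on $\gamma$.

We now fix $\gamma$ so that $h=4\omega\gamma$ satisfies $2h\omega K_1=b/2$. It remains to show that $\mathcal T$ and (11) hold together with probability at most $\varepsilon$. Below, $C'$ may depend on $K,\gamma,B$, but not on $\beta$ or $\delta$.

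**Step 3) The matching histograms force an approximate identity.** Put
$$\Gamma=J_x^{\mathsf T}J_\psi,\qquad\Theta=J_z^{\mathsf T}J_\psi,\qquad q=J_\psi^{\mathsf T}(a(x)-a(z)).$$
In $\Gamma$ and $\Theta$ we may replace $x,z$ by $x_\Sigma,z_\Sigma$. So (3) and (11) give $\|\Gamma\|,\|\Theta\|\le C'$, $|\Theta_{ji}|\le4\gamma$ and $\|q\|^2\le C'\delta M$. By (2),
$$J_xe+a(x)-a(z)-J_ze'=[a(e')-a(e)]+[a(w)-a(y)].\tag{12}$$

Let $R$ be the Fourier transform of the first bracket, restricted to $\Sigma$. On $\mathcal T$ we have $\|R\|_1\le\|e\|^2+\|e'\|^2\le C'\delta M$. Restricting (12) to $\Sigma$ also gives $\|R\|_2\le C'\sqrt{\delta M}$. By Hölder's inequality, the inner product of the first bracket with $J_\psi e$ has modulus at most
$$C'\|\hat e\|_4\|R\|_1^{1/2}\|R\|_2^{1/2}\le C'\delta^{5/4}M.$$
The second bracket contributes at most $C'\delta^{3/2}M$. Taking the inner product of (12) with $J_\psi e$ thus gives
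$$\big|e^{\mathsf T}\Gamma e+\langle e,q\rangle-\langle\Theta e,e'\rangle\big|\le C'\delta^{5/4}M.\tag{13}$$

**Step 4) Few selected cells interact.** Let $\phi(s)=(|s|-2h)_+^2$, applied coordinatewise. For $|t|\le h$,
$$\phi(s+t)\le\phi(s)+\phi'(s)t+t^2\mathbf 1\{|s|>h\}.\tag{14}$$

Start with $u=0$ and read the selected cells in the order of $\Xi$. *Reject* the next cell $i$ if $\Gamma_{ii}<b$, or if any of the four numbers
$$|((\Gamma+\Gamma^{\mathsf T})u)_i|,\qquad|q_i|,\qquad|(\Theta^{\mathsf T}\phi'(\Theta u))_i|,\qquad\sum_j\Theta_{ji}^2\mathbf 1\{|(\Theta u)_j|>h\}$$
exceeds $\beta$. Otherwise set $u_i=e_i$.

Assume (11), and suppose that at most $2\delta M$ cells have been read. The first three quantities have sum of squares over $i$ at most $C'\delta M$. The fourth has sum at most $C'\delta M$. By (4), only $o(M)$ cells have $\Gamma_{ii}<b$. So for small $\delta$, at most $\sqrt\delta M$ cells would be rejected at any stage.

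Let $\mathcal R$ be the event that (11) holds, at most $2\delta M$ cells are selected, and more than $\beta\delta M$ are rejected. If $\Xi$ were independent of $v$ given $x$, each cell read would be uniform among those not yet read. The event $\mathcal R$ would then have probability at most $2^{2\delta M}(2\sqrt\delta)^{\beta\delta M}$. By (T2) and Lemma 3, its true probability satisfies
$$\mathbb P(\mathcal R)\le\frac{L_0+o(1)}{\beta\log(1/(2\sqrt\delta))-2\log2}\le\varepsilon$$
once $\delta$ is small enough.

**Step 5) The contradiction.** Suppose that $\mathcal T$ and (11) hold and $\mathcal R$ fails. Then $\|e-u\|^2\le\omega^2\beta\delta M$, so $\|u\|^2\ge\delta M$ for small $\beta$. Summing over the accepted cells, and using (14) for the last bound, we get
$$u^{\mathsf T}\Gamma u\ge(b-C\beta)\delta M,\qquad|\langle u,q\rangle|\le C\beta\delta M,\qquad\sum_j\phi((\Theta u)_j)\le C\beta\delta M.$$
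The last bound and the choice of $h$ give
$$|\langle\Theta u,e'\rangle|\le2h\|e'\|_1+\sqrt{C\beta\delta M}\,\|e'\|\le(b/2+C'\sqrt\beta)\delta M.$$

Replacing $u$ by $e$ changes each of the three terms in (13) by at most $C'\sqrt\beta\,\delta M$. The left side of (13) is therefore at least $(b/2-C'\sqrt\beta)\delta M$. For small $\beta$, and then small $\delta$, this contradicts (13).

So on $\mathcal T$, the inequality $\operatorname{ov}(w,y)\le1-\alpha$ implies $\mathcal R$. Its probability is at most $3\varepsilon+o(1)$. ∎
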